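# Realization of coherence distances by networks of dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract— The paper determines which tables of frequency-averaged coherence distances can be generated by a polytree of linear dynamical systems. For uncorrelated noises with positive spectra and links of unrestricted order, the tables form exactly the relative interior of a polytope, whose vertices correspond to the branchings of the polytree. This follows from a dichotomy valid for all directed graphs without self-loops. If no cycle has exactly one or two colliders, and every node of a feedback loop has a single parent, the distance is always the probability that a random branching separates two nodes. On every other graph, the triangle inequality can fail by an amount arbitrarily close to the largest possible one, 1/4.**

## I. INTRODUCTION

A simple way to identify a network from its signals is to compute a distance for each pair of nodes and extract a Minimum Spanning Tree (MST). With a distance based on the coherence function, this procedure recovers the undirected structure of rooted trees of linear systems [1] and of polytrees [2], [3]. Larger classes of networks can be treated with richer statistics, such as multivariate Wiener filters [4] or pairwise Granger tests [5].

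These results go from the network to its distances. The MST, however, returns a tree for any input, and one may ask the opposite question: which tables of distances can a given topology generate?

Even the triangle inequality needs attention. The quantity $d$ used in [2] is one minus the average coherence, and is called there a pseudo-metric. The metric property proved in [1] concerns $\sqrt d$, and $d$ itself can violate it. The two quantities have the same MST, so the reconstruction theorem of [2] is unaffected. We will see that $d$ is nevertheless a metric on polytrees, and that this property characterizes a precise class of graphs.

For static models, the product formula for correlations in a polytree is well known (see [6]), and the correlation matrices of Gaussian latent trees are described in [7]. Such descriptions hold at one frequency, but their polynomial identities are lost in the average over frequencies.

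Three other lines of work supply ideas used here. For a rooted tree, the polytope that we obtain is the lifted multicut polytope, studied in [8] for clustering. Squared inner products of three unit vectors are compared with random partitions in [9], in a quantum setting, where the maximal discrepancy 1/4 is found. Finally, letting each node choose at most one parent at random is the live-edge construction of [10]. To our knowledge, the set of coherence distances of a dynamical network has not been determined before, even for rooted trees.

In this paper we find all the directed graphs, feedback included, on which $d$ is a metric for every choice of the dynamics. For these graphs we determine the closure of the set of attainable tables and, in the absence of feedback, the set itself. Two consequences follow. Exact reconstruction from $d$ extends from polytrees to a feedback-free class containing graphs with $n$ nodes and order $n^{3/2}$ links. On the other hand, deciding whether a given tree can generate a given table is NP-hard.

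**Notation:**

- A *table* is a real vector indexed by the unordered pairs of distinct nodes; we set $d_{ii}:=0$.
- $\|\cdot\|_\infty$: largest modulus of an entry.
- $\|\cdot\|$: Euclidean norm or operator norm.
- $\operatorname{conv}$, $\operatorname{aff}$, $\operatorname{ri}$: convex hull, affine hull, relative interior.

## II. BACKGROUND

### A. Graphs and branchings

A graph $G=(V,A)$ is finite and directed, with $n$ nodes and no self-loops. Both arcs $i\to j$ and $j\to i$ may be present.

**Definition 1 (Paths, cycles, colliders):** A *path* is a sequence of distinct nodes, with a specified arc of either orientation between consecutive ones. A single node is a path. A *cycle* is defined in the same way for a cyclic sequence of at least two nodes, with distinct arcs. A node is a *collider* of a path or cycle if two of its arcs point to that node. A *trek* is a path without colliders. A cycle without colliders is a *directed cycle*, and $G$ is *feedback-free* if it has none.

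Every node counts as its own ancestor. Two nodes are *related* if they have a common ancestor or, equivalently, if a trek joins them. Each node of a trek is an ancestor of one of its endpoints. A *polytree* is a connected graph without cycles, and a *rooted tree* is a polytree in which no node has two parents.

**Definition 2 (Admissible graph):** A graph is *admissible* if

- (A1) no cycle has exactly one or exactly two colliders;
- (A2) every node of a directed cycle has exactly one parent.

In particular, all polytrees are admissible.

**Definition 3 (Branching polytope):** A *branching* is a set $F\subseteq A$ that contains no directed cycle and at most one arc entering each node. The components of $(V,F)$ are rooted trees. Let $\delta^F_{ij}$ be $0$ if $i$ and $j$ lie in the same component and $1$ otherwise. Define
$$\mathcal B(G):=\operatorname{conv}\{\delta^F : F \text{ is a branching of } G\}.$$

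Thus $d\in\mathcal B(G)$ if and only if some random branching separates each pair $i,j$ with probability $d_{ij}$. Moreover, $d\in\operatorname{ri}\mathcal B(G)$ if and only if this can be achieved with every branching having positive probability.

### B. Linear Dynamic Graphs

We adopt the model of [2], with its nondegeneracy conditions built into the definition.

**Definition 4 (LDG):** A *Linear Dynamic Graph* on $G$ is a system $x=e+H(z)x$ with the following properties.

- The noises $e_v$ are zero-mean, wide-sense stationary and mutually uncorrelated. Their spectra are rational, finite and positive on the unit circle.
- The entries of $H$ are real-rational with no poles on the unit circle, and $H_{ji}\not\equiv0$ if and only if $i\to j$ is an arc.
- $I-H(z)$ is invertible on the unit circle.

No bound is placed on the orders of these rational functions.

**Definition 5 (Coherence distance):** With $\Phi$ denoting spectral densities evaluated at $e^{\mathrm i\omega}$, set
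$$c_{ij}(\omega):=\frac{|\Phi_{x_ix_j}|^2}{\Phi_{x_i}\Phi_{x_j}},\qquad d_{ij}:=\frac1{2\pi}\int_{-\pi}^{\pi}\bigl(1-c_{ij}(\omega)\bigr)\,d\omega .$$
The set of the tables $d$ of all LDGs on $G$ is denoted by $\mathcal D(G)$.

### C. A network at one frequency

**Definition 6 (Snapshot):** A *snapshot* on $G$ consists of pairwise orthogonal vectors $\varepsilon_v$ and a complex matrix $h$, such that $I-h$ is invertible and $h_{vu}=0$ unless $u\to v$. It determines vectors $\xi_v$ and, when these are nonzero, numbers $c_{ij}$ through
$$\xi_v=\varepsilon_v+\sum_u h_{vu}\xi_u,\qquad c_{ij}=\frac{|\langle\xi_i,\xi_j\rangle|^2}{\|\xi_i\|^2\|\xi_j\|^2}.\tag{1}$$
The snapshot is *regular* if all the $\varepsilon_v$ and the gains of all the arcs are nonzero.

The coherences of an LDG at frequency $\omega$ are those of the snapshot with $h=H(e^{\mathrm i\omega})$ and $\|\varepsilon_v\|^2=\Phi_{e_v}(e^{\mathrm i\omega})$. This snapshot is regular for all but finitely many $\omega$.

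By the Cayley–Hamilton theorem, $(I-h)^{-1}$ is a polynomial in $h$. Hence $\xi_v$ is a combination of the $\varepsilon_u$ with $u$ an ancestor of $v$. In particular, unrelated nodes have orthogonal vectors.

## III. PROBLEM FORMULATION

Given a graph $G$, decide whether every table in $\mathcal D(G)$ satisfies the triangle inequality. When it does, describe $\mathcal D(G)$.

## IV. PRELIMINARY RESULTS

We begin with two combinatorial lemmas.

**Lemma 7:** The set $\operatorname{aff}\mathcal B(G)$ consists of the tables equal to $1$ on all unrelated pairs. In particular, it contains $\mathcal D(G)$.

*Proof:* Nodes in one component of a branching are related, which gives one inclusion. For each related pair $\{i,j\}$, choose a shortest trek $P$ joining it. Its arcs form a branching. The table $\delta^\emptyset-\delta^P$ equals $1$ at $\{i,j\}$, and its other nonzero entries are at pairs joined by strictly shorter treks. These tables form a triangular system, so they span the coordinates of all the related pairs. ∎

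**Lemma 8:** Let $G$ be admissible.

1. Let $p\ne q$ be parents of $v$, and let $u$ be a node. If $v$ is an ancestor of none of $p,q,u$, then $u$ is not related to both $p$ and $q$.
2. If $G$ is feedback-free, any two nodes are joined by at most one trek.

*Proof:* 1) Suppose there are treks $P$ from $p$ to $u$ and $Q$ from $u$ to $q$. Neither contains $v$. Follow $P$ until its first node $w$ on $Q$, and then follow $Q$ to $q$. The result is a path whose only possible collider is $w$. Adding the arcs $p\to v\leftarrow q$ gives a cycle with one or two colliders, against (A1).

2) Let $P\neq Q$ be treks with the same endpoints. Let $a$ be the last node of their common initial part, and let $b$ be the next node of $P$ that lies on $Q$. Their portions between $a$ and $b$ form a cycle whose only possible colliders are $a$ and $b$. By (A1) it is a directed cycle, a contradiction. ∎

The next lemma treats a feedback loop, for which the arcs of the random branching are chosen jointly.

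**Lemma 9:** If $G$ is a directed cycle, every regular snapshot satisfies $1-c\in\mathcal B(G)$.

*Proof:* Let the cycle be $1\to2\to\dots\to m\to1$, and let $L$ be the product of its gains. Then $L\neq0$ and $1-L=\det(I-h)\ne0$.

It suffices to consider $|L|<1$. Indeed, if $|L|>1$, solving each equation in (1) for the parent gives a regular snapshot on the reversed cycle, with loop gain $1/L$. The reversed cycle has the same polytope, since the branchings are the proper subsets of arcs. The case $|L|=1$ then follows by continuity.

*Step 1: a formula for the coherence.* Rescale the vectors so that the arc $m\to1$ has gain $L$ and all the others have gain $1$. This does not change $c$. Then
$$y_v:=(1-L)\xi_v=\sum_{u\le v}\varepsilon_u+L\sum_{u>v}\varepsilon_u .$$
Put $W_v:=\|y_v\|^2$ and $\tau:=-\log|L|$. For $i<j$, let $b:=\sum_{i<u\le j}\varepsilon_u$ and $a:=y_j-b$. These vectors are nonzero and orthogonal, and $y_i=a+Lb$, $y_j=a+b$. Therefore
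$$(1-|L|^2)\|a\|^2=W_i-|L|^2W_j,\qquad (1-|L|^2)\|b\|^2=W_j-W_i .$$
It follows that $t:=\log W_j-\log W_i$ lies in $(0,2\tau)$. The Gram determinant of $y_i,y_j$ is $|1-L|^2\|a\|^2\|b\|^2$, so
$$1-c_{ij}=\frac{|1-L|^2}{(1-|L|^2)^2}\,(1-e^{-t})(1-e^{t-2\tau}).$$
The product of the last two factors is $2e^{-\tau}\bigl(\cosh\tau-\cosh(\tau-t)\bigr)$. Also $2e^{-\tau}(\cosh\tau-1)=(1-|L|)^2$. Thus
$$1-c_{ij}=\mu\left(1-\frac{\cosh(\tau-t)-1}{\cosh\tau-1}\right),\qquad \mu:=\frac{|1-L|^2}{(1+|L|)^2}\le1.\tag{2}$$

*Step 2: a random branching.* Place node $v$ at position $\log W_v$ on a circle of length $2\tau$. By Step 1 the nodes appear in their cyclic order, so each arc of $G$ corresponds to a segment of the circle.

With probability $1-\mu$, delete only the arc $m\to1$, which separates no pair. Otherwise, draw $N\in\{2,4,6,\dots\}$ with
$$\Pr(N=k)=\frac{\tau^k}{k!\,(\cosh\tau-1)}.$$
Mark $N$ independent uniform points of the circle together with their antipodes, and delete every arc whose segment contains a mark.

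In this second case, $i$ and $j$ stay connected exactly when one of the two portions of the circle between them is unmarked. A portion of length at least $\tau$ is almost surely marked. The shorter portion has length $s=\min(t,2\tau-t)$, and it is unmarked with probability
$$E\bigl[(1-s/\tau)^N\bigr]=\frac{\cosh(\tau-s)-1}{\cosh\tau-1}.$$
Since $\cosh(\tau-s)=\cosh(\tau-t)$, the overall probability of separation is (2). ∎

**Proposition 10:** If $G$ is admissible, then $\mathcal D(G)\subseteq\mathcal B(G)$. If $G$ is also feedback-free, then $\mathcal D(G)\subseteq\operatorname{ri}\mathcal B(G)$.

*Proof:* Integration over $\omega$ preserves linear equalities and both weak and strict linear inequalities. It is therefore enough to prove the two inclusions for the table $1-c$ of a regular snapshot.

By (A2), the directed cycles are disjoint, and the only arcs entering their nodes are their own. Nodes of different directed cycles are thus unrelated. Apply Lemma 9 to each directed cycle. On their union, this gives a random branching that connects any $u,u'$ with probability $c_{uu'}$.

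Add the remaining nodes one at a time, each after its parents. When $v$ is added, it is an ancestor of no earlier node, so $\varepsilon_v$ is orthogonal to all the earlier $\xi_u$. By Lemma 8 with $u=p$, the parents of $v$ are pairwise unrelated. Hence
$$\|\xi_v\|^2=\|\varepsilon_v\|^2+\sum_{p\to v}|h_{vp}|^2\|\xi_p\|^2 .$$
The numbers $\pi_p:=|h_{vp}|^2\|\xi_p\|^2/\|\xi_v\|^2$ are therefore positive, with sum less than $1$.

For an earlier node $u$, Lemma 8 shows that the sum $\langle\xi_v,\xi_u\rangle=\sum_p h_{vp}\langle\xi_p,\xi_u\rangle$ has at most one nonzero term. Consequently
$$c_{uv}=\sum_{p\to v}\pi_p\,c_{up}.\tag{3}$$
Independently of the earlier choices, let $v$ select the single arc $p\to v$ with probability $\pi_p$, and no arc with the remaining probability. Connections among the earlier nodes do not change. By (3), $v$ is connected to $u$ with probability $c_{uv}$. This completes the induction.

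If $G$ is feedback-free, every node is added in this way, and every branching has positive probability. ∎

For the opposite inclusion, we assign a frequency band to each branching. A fixed point argument then removes the approximation error.

**Proposition 11:** For every graph $G$, each table in $\operatorname{ri}\mathcal B(G)$ belongs to $\mathcal D(G)$. It is attained by a stable network with white noises of unit variance and strictly causal finite impulse response (FIR) links.

*Proof:* Fix $d^\circ\in\operatorname{ri}\mathcal B(G)$ and choose $\eta>0$ such that
$$Q:=\{y\in\operatorname{aff}\mathcal B(G):\|y-d^\circ\|_\infty\le\eta\}\subseteq\mathcal B(G).$$
List the branchings as $F_1,\dots,F_K$. Let $N_k$ have entry $(j,i)$ equal to $1$ if $i\to j$ belongs to $F_k$, and $0$ otherwise. Define $N_A$ in the same way from $A$. Write $\Delta(h)$ for the table $1-c$ of the snapshot with gains $h$ and orthonormal $\varepsilon_v$.

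*Step 1: one branching.* Let $h=\zeta MN_k$ with $|\zeta|=1$ and $M>0$. Then $\xi_v=\sum_u(\zeta M)^{l(u,v)}\varepsilon_u$, where $u$ runs over the ancestors of $v$ in $F_k$ and $l(u,v)$ is the length of the path from $u$ to $v$. As $M\to\infty$, the term of the root dominates. We can thus fix $M$ such that
$$\|\Delta(\zeta MN_k)-\delta^{F_k}\|_\infty\le\eta/3\quad\text{for all }k\text{ and }|\zeta|=1 .$$

*Step 2: frequency bands.* Given a probability vector $\lambda\in\mathbb R^K$, let $a_0:=0$ and $a_k:=\pi(\lambda_1+\dots+\lambda_k)$. With $\sigma:=\pi\eta/(6K)$, define on $[-\pi,\pi]$
$$\psi_k(\omega):=\max\Bigl\{0,\min\Bigl\{1,\frac{|\omega|-a_{k-1}}\sigma,\frac{a_k-|\omega|}\sigma\Bigr\}\Bigr\},\qquad R_\lambda(\omega):=M\sum_k\psi_k(\omega)N_k .$$
At each frequency at most one $\psi_k$ is nonzero. On $[a_{k-1},a_k]$ we have $\psi_k=1$ outside a set of length at most $2\sigma$. The entries of $\Delta$ lie in $[0,1]$. Hence, for any continuous $\zeta(\omega)$ of modulus one, the average of $\Delta(\zeta R_\lambda)$ is within $\eta/3+2K\sigma/\pi=2\eta/3$ of $\sum_k\lambda_k\delta^{F_k}$.

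*Step 3: FIR links.* The matrices $\zeta tN_k$, with $|\zeta|=1$ and $0\le t\le M$, are nilpotent and form a compact set. So there is $\gamma>0$ such that, for $h$ in this set and $\|h'-h\|_\infty\le2\gamma$,
$$\|(h')^n\|<1,\qquad\|\Delta(h')-\Delta(h)\|_\infty\le\eta/3.\tag{4}$$
The functions $R_\lambda$ are periodic, even, entrywise nonnegative and uniformly Lipschitz. For some $\ell$ independent of $\lambda$, their Fejér means $\tilde R_\lambda$ of degree $\ell$ are uniformly within $\gamma$ of them. These means are again even and nonnegative. Set
$$H_\lambda(e^{\mathrm i\omega}):=e^{-\mathrm i(\ell+1)\omega}\bigl(\tilde R_\lambda(\omega)+\gamma N_A\bigr).$$
The entries of $H_\lambda$ are real polynomials in $z^{-1}$ without constant term, and they are nonzero exactly on the arcs of $G$. By (4) and the maximum principle, $\|H_\lambda(z)^n\|<1$ for $|z|\ge1$. Thus $I-H_\lambda(z)$ is invertible there, and the network is stable.

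With unit white noises, the table $d(\lambda)\in\mathcal D(G)$ of this network is continuous in $\lambda$. By Step 2 and (4),
$$\Bigl\|d(\lambda)-\sum_k\lambda_k\delta^{F_k}\Bigr\|_\infty\le\eta.\tag{5}$$

*Step 4: exact realization.* Triangulate $\mathcal B(G)$ using its own vertices. Barycentric coordinates give a continuous map $y\mapsto\lambda(y)$ with $\sum_k\lambda_k(y)\delta^{F_k}=y$. By Lemma 7 and (5), the continuous map
$$y\mapsto d^\circ+y-d(\lambda(y))$$
sends the compact convex set $Q$ into itself. By Brouwer's theorem it has a fixed point $y$, and then $d(\lambda(y))=d^\circ$. ∎

It remains to consider the graphs that are not admissible. The upper bound below and its planar extremal configuration appear, for $\alpha=1$, in [9]. We show that each such graph can approach that configuration.

**Proposition 12:** For every graph, all distinct nodes $i,j,k$ and all $\alpha>1/2$,
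$$\sup_{d\in\mathcal D(G)}\bigl(\alpha d_{ik}-d_{ij}-d_{jk}\bigr)\le\alpha-1+\frac1{4\alpha}.\tag{6}$$
If $G$ is not admissible, there are three nodes for which equality holds for all $\alpha>1/2$.

*Proof:* In a snapshot, put $r:=\sqrt{c_{ik}}$. The sum of the orthogonal projections onto $\xi_i$ and $\xi_k$ has largest eigenvalue $1+r$. Hence
$$c_{ij}+c_{jk}-\alpha c_{ik}\le1+r-\alpha r^2\le1+\frac1{4\alpha},\tag{7}$$
and integration gives (6).

Now set $r:=1/(2\alpha)$ and $r':=\sqrt{1-r^2}$, and let $f_1,f_2$ be orthonormal. Equality holds in (7) when
$$\xi_i=f_1,\qquad\xi_k=rf_1+r'f_2,\qquad\xi_j=\xi_i+\xi_k,\tag{8}$$
because then $c_{ij}=c_{jk}=(1+r)/2$. We construct a real snapshot satisfying (8). Gains and noise vectors that are not mentioned are zero, and a vector is *copied* along an arc by giving that arc gain $1$.

*Case 1: a cycle has exactly one collider $j$.* The cycle consists of two directed paths from a node $i$ to $j$. At least one of them has an interior node. Let $k$ be the last interior node of such a path. Put $\varepsilon_i=f_1$, and copy $\xi_i$ to all the interior nodes except $k$. Give the arc entering $k$ gain $r$, put $\varepsilon_k=r'f_2$, and give both arcs entering $j$ gain $1$.

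*Case 2: a cycle has exactly two colliders $j,k$.* The cycle consists of four directed paths, from each of two nodes $i,i'$ to each of $j,k$. Put $\varepsilon_i=f_1$ and $\varepsilon_{i'}=f_2$, and copy these vectors to the interior nodes of the paths. Use the gains $r,r'$ on the arcs entering $k$, and $1+r,r'$ on those entering $j$.

In both cases $h$ is nilpotent, so $I-h$ is invertible.

*Case 3: (A2) fails.* Let $j$ lie on a directed cycle, let $k$ be its predecessor there, and let $i\ne k$ be another parent of $j$. If $i$ is on the cycle, the arc $i\to j$ and the part of the cycle from $i$ to $j$ fall under Case 1. Otherwise, put $\varepsilon_i=f_1$, copy $\xi_j$ along the cycle up to the predecessor of $k$, and impose
$$\xi_j=\xi_i+\xi_k,\qquad\xi_k=\frac r{1+r}\,\xi_j+\frac{r'}{1+r}\,f_2 .$$
Here $\det(I-h)=1/(1+r)$, and the solution satisfies (8).

In each case the nodes $i,j,k$ do not depend on $\alpha$. Replace the zero gains on the arcs of $G$, and the zero noise variances, by a small positive number. This defines an LDG on $G$ with constant gains and white noises. As the number tends to zero, its three coherences converge to those of (8). ∎

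## V. MAIN RESULT

The three propositions combine into the following answer to the problem of Section III.

**Theorem 13 (Realization of coherence distances):** For a directed graph $G$ without self-loops, the following statements are equivalent.

- (a) Every table in $\mathcal D(G)$ satisfies the triangle inequality.
- (b) The closure of $\mathcal D(G)$ is a polytope.
- (c) $\operatorname{ri}\mathcal B(G)\subseteq\mathcal D(G)\subseteq\mathcal B(G)$.
- (d) $G$ is admissible.

If they fail, the supremum of $d_{ik}-d_{ij}-d_{jk}$ over all triples and all $d\in\mathcal D(G)$ is exactly $1/4$. If $G$ is admissible and feedback-free, in particular if it is a polytree, then
$$\mathcal D(G)=\operatorname{ri}\mathcal B(G).\tag{9}$$

*Proof:* Propositions 10 and 11 show that (d) implies (c), and they give (9). Clearly (c) implies (b). It also implies (a), because every $\delta^F$ satisfies the triangle inequality.

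Suppose (d) fails. Proposition 12 with $\alpha=1$ gives the value $1/4$, so (a) fails. If the closure of $\mathcal D(G)$ were a polytope, the left side of (6) would be piecewise linear in $\alpha$. The right side is strictly convex, so (b) fails as well. ∎

Each $\delta^F$ is half the sum of the cut metrics of its components. Hence a topology that guarantees the triangle inequality also guarantees that $d$ embeds isometrically in $\ell_1$. For admissible graphs with feedback, the theorem does not specify which boundary points of $\mathcal B(G)$ are attained.

### A. What the distances reveal

The first consequence extends the reconstruction guarantee of [2] to networks with undirected cycles. The test in part 1 is the relative neighborhood rule of [11], also used for gene networks in [12]. The test in part 2 goes back to [13] for polytrees.

**Corollary 14:** Let $G$ be admissible and feedback-free, and let $d\in\mathcal D(G)$.

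1. Distinct nodes $i,j$ are linked if and only if $d_{ij}<1$ and no node $k$ satisfies $\max(d_{ik},d_{jk})<d_{ij}$.
2. A path $p,v,q$ has a collider at $v$ if and only if $d_{pq}=1$.
3. Let $G'$ be another admissible feedback-free graph on $V$. If $G$ and $G'$ have the same undirected links and the same collider triples $p\to v\leftarrow q$, then $\mathcal D(G)=\mathcal D(G')$. Otherwise the two sets are disjoint.

*Proof:* By (9), $d$ comes from a random branching with full support. A path in a branching is a trek. Thus, by Lemma 8, for related nodes $1-d_{ij}$ is the probability that the branching contains their unique trek. This probability is positive, and it increases strictly when the trek is replaced by a proper subpath.

1) If $i,j$ are not linked, either they are unrelated and $d_{ij}=1$, or an interior node $k$ of their trek satisfies $\max(d_{ik},d_{jk})<d_{ij}$.

Conversely, let $i\to j$ be an arc, so that $d_{ij}<1$, and let $k\ne i,j$. If $k$ is unrelated to $i$, then $d_{ik}=1$. If the trek from $k$ to $i$ contains $j$, then by uniqueness it contains the arc, and $d_{ik}\ge d_{ij}$. If it avoids $j$, appending the arc gives the trek from $k$ to $j$, and $d_{jk}\ge d_{ij}$.

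2) Distinct parents of $v$ are unrelated by Lemma 8. A path without a collider is a trek, and then $d_{pq}<1$.

3) In a feedback-free graph, a set of links is a branching exactly when no two of them form a collider. The same links and collider triples therefore give the same polytope, and (9) applies. Disjointness in the remaining case follows from parts 1 and 2. ∎

This class is much larger than that of polytrees. Orient the incidence graph of a finite projective plane from points to lines. It has order $n^{3/2}$ arcs. Every cycle has length at least six, and half of its nodes are colliders, so the graph is admissible.

The absence of feedback is needed. Let $G$ be a directed chain with $n\ge3$, and let $G'$ be the directed cycle obtained by closing it. Both polytopes have full dimension by Lemma 7, and $\mathcal B(G)\subseteq\mathcal B(G')$. Theorem 13 then gives $\mathcal D(G)\subseteq\mathcal D(G')$: every table of the chain is also generated by the loop.

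Observing all the nodes is needed too. A comparable effect is known for mixtures in phylogenetics [14].

**Corollary 15:** Let $d$ be a table on a set $O$, with $d_{ij}<1$ for all pairs and $\sum_{i<j}(1-d_{ij})<1$. Every rooted tree whose childless nodes include $O$ carries an LDG whose distances on $O$ are exactly $d$.

*Proof:* The path between two nodes of $O$ is a branching and contains no third node of $O$. Restricted to $O$, the tables of these paths and of the empty branching are the vertices of a full-dimensional simplex, which has $d$ in its interior. A linear map sends the relative interior of a convex set onto the relative interior of its image [15, Theorem 6.6]. The claim follows from (9). ∎

### B. Validating a polytree

Let $\mathcal S$ be the family of the node sets of the rooted subtrees of a polytree $G$, singletons included. For a chain, the inequalities below are the strict form of those in [8]. The identification of the polytope of a star is also taken from there.

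**Corollary 16:** Let $G$ be a polytree, let $d$ be a table and put $s_{ij}:=1-d_{ij}$.

1. We have $d\in\mathcal D(G)$ if and only if there are numbers $w_S>0$, $S\in\mathcal S$, such that
$$\sum_{S\ni i,j}w_S=s_{ij}\quad\text{for all } i,j,\text{ including } i=j.\tag{10}$$
2. Suppose each node $b$ has at most one child $b^+$. Then $d\in\mathcal D(G)$ if and only if $s_{ij}=0$ on unrelated pairs and
$$s_{ab}-s_{ab^+}-\sum_{p\to a}\bigl(s_{pb}-s_{pb^+}\bigr)>0\tag{11}$$
whenever $a$ is an ancestor of $b$, including $a=b$. Terms with $b^+$ are omitted if $b$ has no child.
3. Deciding whether a rational table belongs to $\mathcal D(G)$ is NP-hard, even when $G$ is a star rooted at its center.

*Proof:* 1) Given $d\in\mathcal D(G)$, take a random branching with full support, and let $w_S$ be the probability that $S$ is a component.

Conversely, assume (10). Hang the undirected tree from any node, so that every $S\in\mathcal S$ has a top node. Let $Z_v$ be the total weight of the sets with top $v$. Visit the nodes from the top down. Whenever $v$ is not yet covered, select a set $S$ with top $v$ with probability $w_S/Z_v$. The selected sets partition $V$.

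Suppose inductively that each set whose top is above $v$ is selected with probability equal to its weight. By (10) with $i=j=v$, the node $v$ is uncovered at its visit with probability $Z_v$. So every set $S$ with top $v$ is selected with probability $w_S$, too. Partitions into members of $\mathcal S$ correspond to branchings, and all have positive probability. Now (10) and (9) give $d\in\mathcal D(G)$.

2) Here $\mathcal S$ consists of the directed paths $[a,b]$, and related nodes lie on a common directed path. On the related pairs, (10) is a square triangular system with unit diagonal. Inclusion–exclusion at the two ends of $[a,b]$ shows that its solution $w_{[a,b]}$ is the left side of (11).

3) Let the center be $0$ and the leaves be $1,\dots,m$. In the coordinates $p_{ii}=s_{0i}$ and $p_{ij}=s_{ij}$, the polytope $\mathcal B(G)$ becomes
$$C:=\operatorname{conv}\{yy^T:y\in\{0,1\}^m\},$$
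of full dimension $N=m(m+1)/2$. Deciding membership of a rational point in $C$ is NP-complete [16]. By (9), it suffices to reduce that problem to membership in the interior of $C$.

Let $p\in[0,1]^N$ have common denominator $q$. Let $\beta$ be the average of the vertices, with $\beta_{ii}=1/2$ and $\beta_{ij}=1/4$. Put $\theta:=1/(2qN\cdot N!)$ and $p':=(1-\theta)p+\theta\beta$, which is computable in polynomial time. If $p\in C$, then $p'$ is interior. Otherwise $p$ violates a facet inequality. By Cramer's rule, this inequality can be taken integral, with coefficients of modulus at most $N!$ on its left side. The violation is at least $1/q$, and passing to $p'$ changes it by at most $1/(2q)$. Hence $p'\notin C$. ∎

## VI. EXAMPLES

For the chain $1\to2\to3$, condition (11) says that a table is attainable exactly when
$$\max(d_{12},d_{23})<d_{13}<\min(1,\;d_{12}+d_{23}).$$
The left inequality is the one exploited by the MST. Constant gains with white noises reach only the surface $1-d_{13}=(1-d_{12})(1-d_{23})$, while dynamic links fill the whole open tetrahedron.

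For instance, take
$$H_{21}=\frac{1+z^{-1}}{\sqrt5},\qquad H_{32}=\frac{1\pm z^{-1}}{\sqrt5},$$
with noise spectra chosen so that all three outputs have unit spectrum. Both signs give $d_{12}=d_{23}=0.6$. The plus sign gives $d_{13}=0.76$ and the minus sign gives $d_{13}=0.92$, whereas the static value is $0.84$.

Adding the arc $1\to3$ creates a cycle with one collider. With unit white noises, the network
$$x_1=e_1,\qquad x_2=x_1+e_2,\qquad x_3=2x_1+2x_2+e_3$$
has $d_{13}+d_{23}=8/21$ and $d_{12}=1/2$. The MST returns a tree for this table. However, the triangle inequality fails, so by Theorem 13 no polytree generates these distances, whatever hidden nodes are added.
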